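\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}

\title{A Strict Dimension Hierarchy for\\Stationary Momentum Methods}
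\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $n\ge1$ we construct a momentum method with constant
coefficients that converges at the accelerated rate $1-c\sqrt{\mu/L}$
on all $L$-smooth, $\mu$-strongly convex functions of $n$ variables,
and has an attracting cycle on such a function of $n+1$ variables.
The latter function is infinitely differentiable, and its condition
number can be arbitrarily close to one. Hence no fixed dimension
contains the worst cases of all first-order methods, even for the
purpose of deciding convergence. It follows that dimension-free
performance estimation can exceed the worst case in a given dimension
by a factor exponential in the number of steps. It also follows that
the discrete-time Zames--Falb criterion, which was conjectured to be
exact for scalar loops, can be conservative by an arbitrarily large
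factor in every dimension. The method contains $n+1$ weakly damped
oscillators, and an objective needs $n+1$ variables to supply the
energy that they lose.
\end{abstract}

\section{Introduction}\label{sec:introduction}
The functions on which first-order methods perform worst tend to have
very few variables. Performance estimation~\cite{DT,THG} computes the
worst case of $N$ steps by a semidefinite program that is guaranteed to
be exact from dimension $N+2$ onward. Its solutions are nevertheless
often univariate, and when one variable fails, two have often sufficed.
Zhao~\cite{Zhao} showed that the one-step bound of Vernimmen and
Glineur~\cite{VG} for relatively inexact gradient descent is attained in
the plane and, inside the intermediate stepsize regime, not on the line.
Goujaud, Taylor, and Dieuleveut~\cite{GTD} ruled out acceleration of the
heavy-ball method by planar cycles, and asked what happens on the
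line~\cite{GTDopen}. Du~\cite{Du} gives extremizers of growing dimension
for the fast gradient method, but leaves open whether that dimension is
needed.

We ask whether some fixed dimension suffices for all methods, in a sense
much weaker than exact attainment. If a method with constant
coefficients converges on every smooth strongly convex function in that
dimension, must it converge in all dimensions? Such a method is a
feedback loop of Lur'e type~\cite{LRP}, and the question has a
counterpart in control theory. The Zames--Falb stability
criterion~\cite{ZF} does not depend on the dimension of the signals, and
Kharitenko and Scherer~\cite{KS} proved its exactness when all dimensions
are considered together. The Carrasco conjecture asserts that it is
already exact for scalar signals~\cite{CTH,ZCH,SSCK}. We recall a 2026
announcement by Kharitenko of a counterexample to that conjecture. We
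have not been able to consult it, and we claim no priority for the
failure of the scalar statement itself.

We prove that no dimension suffices. For every $n$, one method is
accelerated in dimension $n$ and cycles in dimension $n+1$. Moreover, the
method can be chosen so that the cycle occurs with the Hessian confined
to any prescribed subinterval of $[\mu,L]$. Thus no safety margin
converts a guarantee in dimension $n$ into one in dimension $n+1$. To
our knowledge, both the separation at every dimension and its unbounded
size are new.

Several ingredients are known. The method combines a form of Nesterov's
scheme~\cite{Nesterov} with several momentum buffers~\cite{Lucas} having
complex coefficients~\cite{Lorraine}. The convergence proof joins the
usual potential for acceleration to an averaging argument. The vanishing
of the mean work on the full torus is an identity of Manley--Rowe
type~\cite{MR}. Making a cycle robust by keeping the objective quadratic
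near its points follows~\cite{LRP,GTD}, and periodic obstructions to
multipliers appear in~\cite{ZCH,KS}.

The new ingredient is an estimate that detects dimension. We give $n+1$
oscillators frequencies with sum $2\pi/q$, where $q$ is large. To feed
them energy at a relative rate of order $1/q$, the objective must be able
to read the sum of their phases, at least locally, from the query point.
A rank argument shows that this is possible with $n+1$ variables and
impossible with $n$, where the rate is $o(1/q)$. We place the damping
between these two rates.

\section{Problem and main result}\label{sec:main}
We normalize $L=1$. For $0<\mu\le1$, let $\FF_\mu(\R^n)$ be the class of
$\mu$-strongly convex functions on $\R^n$ that are $1$-smooth, meaning
that their gradient is $1$-Lipschitz. The minimizer is $x_\ast$ and the
minimum is $f_\ast$. Every convex $1$-smooth function
satisfies~\cite[Theorem~2.1.5]{Nesterov}
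\begin{equation}\label{eq:two-point}
 f(x)-f(x')-\ip{\nabla f(x')}{x-x'}
 \ge\tfrac12\norm{\nabla f(x)-\nabla f(x')}^2 .
\end{equation}

A \emph{stationary method} stores finitely many vectors. In each
iteration it evaluates one gradient at a fixed real linear combination
of them. It then replaces each stored vector by a fixed real linear
combination of the stored vectors and that gradient. The same
coefficients can therefore be used in every dimension.

Fix $n\ge1$ and put $m=n+1$. Given $\omega\in\R^m$, $\sigma\in\CC^m$,
and $\tau>0$, set $\gamma=\tau^2\sqrt{\mu/2}$ and consider
\begin{equation}\label{eq:method}
 \begin{aligned}
 x_k&=y_k+\textstyle\sum_{r=1}^m\re z_{r,k},
      \qquad g_k=\nabla f(x_k),\\
 y_{k+1}&=y_k+\gamma(u_k-y_k)-\tau g_k,\\
 u_{k+1}&=u_k+\gamma(y_k-u_k)-(2\gamma/\mu)g_k,\\
 z_{r,k+1}&=e^{i\omega_r}\bigl[(1-\tau^2\sigma_r)z_{r,k}
             +i\tau^2g_k\bigr],\qquad 1\le r\le m.
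 \end{aligned}
\end{equation}
The vectors $y_k,u_k$ are real and the $z_{r,k}$ are complex. Separating
real and imaginary parts gives a stationary method with $2n+4$ stored
vectors. The state $\xi=(y,u,z)$ has the equilibrium
$(x_\ast,x_\ast,0)$, and we measure the distance to it by
\[
 |\xi|^2=\norm{y-x_\ast}^2+\mu\norm{u-x_\ast}^2+\norm z^2,
 \qquad \norm z^2=\textstyle\sum_r\norm{z_r}^2 .
\]

\begin{theorem}[Strict dimension hierarchy]\label{thm:main}
Let $n\ge1$ and $0<\eta<\lambda\le1$. There are parameters
$\omega,\sigma,\tau$, constants $c\in(0,1)$ and $C>0$, and a function
$f^\circ\in C^\infty(\R^{n+1})$ with
\[
 (\lambda-\eta)I\preceq\nabla^2f^\circ\preceq(\lambda+\eta)I,
\]
such that the method \eqref{eq:method} has the following properties for
every $\mu\in(0,\lambda]$.
\begin{enumerate}[(i)]
\item For every $f\in\FF_\mu(\R^n)$, every initial state, and every
$k\ge0$,
\begin{equation}\label{eq:rate}
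 |\xi_k|\le C\mu^{-1/2}\bigl(1-c\sqrt\mu\bigr)^k|\xi_0| .
\end{equation}
\item On $f^\circ$ it has a periodic orbit along which the gradient
never vanishes. This orbit attracts all sufficiently close initial
states.
\end{enumerate}
\end{theorem}

If $[\lambda-\eta,\lambda+\eta]\subset[\mu,1]$, then
$f^\circ\in\FF_\mu(\R^{n+1})$, so the two parts concern the same class
in consecutive dimensions. The constants $c,C$ do not depend on $\mu$.
The order $\sqrt\mu$ is the best possible for stationary methods, even on
scalar quadratics, by the classical Chebyshev argument.

Adding quadratic coordinates extends (i) to all smaller dimensions and
(ii) to all larger ones. The method acts separately on orthogonal blocks
of variables. Hence (i) also covers every member of $\FF_\mu$, in any
dimension, that splits into blocks of at most $n$ variables. This
includes all quadratic and all separable members.

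\subsection{The cycling function}
The function in part (ii) is
\begin{equation}\label{eq:bad}
 f^\circ(x)=\frac\lambda2\norm x^2+\varphi(x),
\end{equation}
where $\varphi$ is a compactly supported ripple. Apart from a local
flattening, $\varphi$ is a small smooth amplitude times a periodic
function of $q\sum_r\arccos x_r$. The cycle stays close to the points
\begin{equation}\label{eq:points}
 \bar x_k=\bigl(\cos(\alpha+k\omega_1),\dots,
                \cos(\alpha+k\omega_m)\bigr)
\end{equation}
for a suitable phase $\alpha$, so each oscillator occupies its own
coordinate.

\subsection{The published conjecture}\label{sec:conjecture}
Let $G$ be a real, strictly proper rational function with all poles in
the open unit disc. Consider the discrete-time loop
\begin{equation}\label{eq:lure}
 x=-Gw,\qquad w_k=\nabla\Phi(x_k),
\end{equation}
where $G$ acts on each coordinate, $\Phi:\R^n\to\R$ is convex and
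$K$-smooth, and $\nabla\Phi(0)=0$. For $n=1$ these are the
nonlinearities with slope in $[0,K]$. A \emph{Zames--Falb multiplier for
slope $K$} is a function $M(\zeta)=1-\sum_{j\in\Z}h_j\zeta^j$, with
$h_j\ge0$ and $\sum_jh_j\le1$, such that
\begin{equation}\label{eq:ZF}
 \re\bigl[M(\zeta)(1+KG(\zeta))\bigr]>0\qquad(|\zeta|=1).
\end{equation}
Its existence implies stability. The discrete-time Carrasco
conjecture~\cite{ZCH,SSCK} is the converse for $n=1$.
Corollary~\ref{cor:ZF} shows that the converse fails for every $n$, even
if the slope in \eqref{eq:ZF} is reduced by an arbitrary fixed factor.

\section{The admissible frequencies and their work bounds}
\label{sec:parameters}
Let $\TT^m=(\R/2\pi\Z)^m$, with Haar probability measure $d\theta$. For a
$1$-smooth $f:\R^n\to\R$, a center $y\in\R^n$, and amplitudes
$a\in(\CC^n)^m$, define
\begin{equation}\label{eq:work}
 X(\theta)=y+\sum_r\re(e^{i\theta_r}a_r),\quad
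 J(\theta)=\sum_r\im(e^{i\theta_r}a_r),\quad
 W(\theta)=\ip{\nabla f(X(\theta))}{J(\theta)} .
\end{equation}
We call $W$ the work. To leading order in $\tau$, the gradient term in
\eqref{eq:method} adds $2\tau^2W$ to $\norm z^2$ in one step. The next
proposition contains everything that the later sections need about the
parameters. We write $e_r$ for the coordinate vectors of $\R^m$.

\begin{proposition}[Admissible parameters]\label{prop:parameters}
For every $\eta>0$ there are an integer $P\ge1$, frequencies
$\omega\in(2\pi/P)\Z^m$, numbers $\alpha\in\R$, $\beta>0$,
$\nu_1,\dots,\nu_m\in\CC$, and a function $\varphi\in C_c^\infty(\R^m)$
with the following properties.
\begin{enumerate}[(a)]
\item The $2m+1$ numbers $1,e^{\pm i\omega_1},\dots,e^{\pm i\omega_m}$
are distinct.
\item For every $1$-smooth $f$ on $\R^n$ and all $y,a$,
\[
 \Bigl|\frac1P\sum_{k=0}^{P-1}W(k\omega)\Bigr|\le\frac\beta2\norm a^2 .
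\]
\item We have $\norm{\nabla^2\varphi}\le\eta$ everywhere and $\varphi=0$
near the origin. Each point $\bar x_k$ in \eqref{eq:points} is nonzero,
and $\nabla\varphi$ equals a constant $w_k$ near it.
\item For every $r$,
\[
 \sum_{k=0}^{P-1}w_k=0,\qquad
 \frac1P\sum_{k=0}^{P-1}w_ke^{-i(\alpha+k\omega_r)}=\nu_re_r,
 \qquad -\im\nu_r\ge\beta .
\]
\end{enumerate}
\end{proposition}

\subsection{The resonant subgroup}
Write $\one=(1,\dots,1)$ and $s(\theta)=\theta_1+\dots+\theta_m$. For an
integer $q\ge3$, let
\[
 H_q=\{\theta\in\TT^m: qs(\theta)\in2\pi\Z\}.
\]
We denote by $\avg$ the Haar average over a closed subgroup or one of
its cosets. For $\ell\in\Z^m$, the average of $e^{i\ip\ell\theta}$ over
$H_q$ is one if $\ell\in q\Z\one$ and zero otherwise.

\begin{lemma}[Rational frequencies]\label{lem:rational}
There is a sequence of points $\omega\in H_q$ of finite order, each
satisfying (a), such that the uniform measures on the cyclic groups
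$\langle\omega\rangle$ converge weakly to the Haar measure of $H_q$.
\end{lemma}
\begin{proof}
Choose $\omega^\ast$ with $s(\omega^\ast)=2\pi/q$ such that
$2\pi,\omega^\ast_1,\dots,\omega^\ast_{m-1}$ are rationally independent.
Since
\[
 \ip\ell{\omega^\ast}
 =\sum_{r<m}(\ell_r-\ell_m)\omega_r^\ast+\frac{2\pi\ell_m}q,
\]
we have $e^{i\ip\ell{\omega^\ast}}=1$ exactly when $\ell\in q\Z\one$.
Let $\omega\to\omega^\ast$ through points of $2\pi\mathbb Q^m$ with
$s(\omega)=2\pi/q$. For fixed $\ell\notin q\Z\one$ we eventually have
$e^{i\ip\ell\omega}\ne1$, and then this character averages to zero over
$\langle\omega\rangle$. The other characters equal one on
$\langle\omega\rangle$. Thus all Fourier coefficients converge.
Property (a) involves only nonzero vectors $\ell$ with
$\norm\ell_\infty\le2<q$, so it holds eventually.
\end{proof}

\subsection{Functions of $n$ variables}
Let $X'(\theta)$ be the $n\times m$ Jacobian of $X$. The next lemma is
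the only place where the inequality $n<m$ is used.

\begin{lemma}[A kernel direction that changes the phase sum]
\label{lem:kernel}
For every $a\in(\CC^n)^m$ and almost every $\theta$, there is $V\in\R^m$
with $X'(\theta)V=0$ and $s(V)=1$.
\end{lemma}
\begin{proof}
Let $\rho$ be the largest rank of $X'(\theta)$, attained at $\theta^0$.
Since $\rho\le n<m$, the kernel of $X'(\theta^0)$ contains some $V\ne0$.
Column $r$ of $X'(\theta)$ is $-\im(e^{i\theta_r}a_r)$. Adding $\pi$ to
$\theta^0_r$ reverses that column and preserves the rank. We may
therefore assume that all entries of $V$ are nonnegative, so that
$s(V)>0$.

Appending the row $\one$ to $X'(\theta^0)$ then raises the rank to
$\rho+1$. Consequently some minor of order $\rho+1$ of the augmented
matrix is a nonzero trigonometric polynomial in $\theta$, and it is
nonzero almost everywhere. Wherever it is nonzero, $\one$ lies outside
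the row space of $X'(\theta)$ and is not orthogonal to the kernel.
\end{proof}

\begin{lemma}[Small work]\label{lem:work}
Let $\epsilon_q$ be the supremum of $|\avg_{H_q}W|/\norm a^2$ over all
$1$-smooth $f$ on $\R^n$, all $y$, and all $a\ne0$. Then
$q\epsilon_q\to0$ as $q\to\infty$.
\end{lemma}
\begin{proof}
Since $J$ averages to zero over $H_q$, we may subtract a linear function
from $f$. After translation and rescaling we may thus assume
\begin{equation}\label{eq:normalized}
 y=0,\qquad \nabla f(0)=0,\qquad \norm a=1 .
\end{equation}
Then $\norm J\le\sqrt m$, and the maps $\nabla f\circ X$ and $W$ are
bounded and Lipschitz with constants depending only on $m$. Also
$W=-\sum_r\partial_r(f\circ X)$, so $\int W\,d\theta=0$.

Let $b$ be the $2\pi$-periodic function with $b(t)=\pi-t$ on $(0,2\pi)$.
Its distributional derivative is $\sum_{l\ne0}e^{ilt}$. Hence
$b'(qs(\theta))\,d\theta$ is the Haar measure of $H_q$ minus that of
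$\TT^m$. For a smooth vector field $V$ with $s(V)\equiv1$, integration
by parts gives
\begin{equation}\label{eq:parts}
 q\avg_{H_q}W=-\int b(qs(\theta))\,\dv(WV)\,d\theta .
\end{equation}
The identity extends from smooth to Lipschitz $W$ by mollification.
Almost everywhere,
\[
 \dv(WV)=\ip{\partial_V(\nabla f\circ X)}J+R,\qquad
 R=\ip{\nabla f(X)}{\partial_VJ+(\dv V)J}.
\]
Because $\nabla f$ is $1$-Lipschitz, the first term has absolute value
at most $\sqrt m\,\norm{X'V}$. The function $R$ is Lipschitz, with a
constant depending only on $m$ and the $C^2$ norm of $V$. Since $b$ has
a bounded periodic primitive, a second integration by parts, in
$\theta_1$, yields
\begin{equation}\label{eq:two-terms}
 q\Bigl|\avg_{H_q}W\Bigr|
 \le\pi\sqrt m\int\norm{X'V}\,d\theta
     +\frac{C(m,\norm V_{C^2})}q .
\end{equation}

For $0<t\le1$, let $V_{a,t}(\theta)$ minimize
$\norm{X'(\theta)V}^2+t\norm V^2$ subject to $s(V)=1$, and let
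$\kappa_t(a,\theta)$ be the minimum. The minimizer is the multiple of
$(X'^{\top}X'+tI)^{-1}\one$ with sum one, so it is smooth in
$(a,\theta)$. For fixed $t$, its $C^2$ norm is bounded uniformly on the
sphere $\norm a=1$.

Testing $V=e_1$ gives $\kappa_t\le2$. By Lemma~\ref{lem:kernel},
$\kappa_t(a,\theta)\downarrow0$ as $t\downarrow0$ for almost every
$\theta$. The continuous functions
$a\mapsto\int\kappa_t(a,\theta)\,d\theta$ therefore decrease to zero
pointwise on the sphere, and uniformly by Dini's theorem. Taking
$V=V_{a,t}$ in \eqref{eq:two-terms} gives
\[
 \limsup_{q\to\infty}q\epsilon_q
 \le\pi\sqrt m\,\sup_{\norm a=1}
     \Bigl(\int\kappa_t(a,\theta)\,d\theta\Bigr)^{1/2}.
\]
The right side tends to zero with $t$.
\end{proof}

\subsection{Functions of $n+1$ variables}
Let $U=(0,\pi/2)^m$. The coordinatewise cosine is a diffeomorphism from
$U$ onto $(0,1)^m$. Fix a smooth real $2\pi$-periodic function $\psi$
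with $\psi'(1)=1$ and $\psi'(-1)=0$. For real $\chi\in C_c^\infty(U)$,
define
\[
 \varphi_{q,\chi}(\cos\theta)=-q^{-2}\chi(\theta)\,\psi(qs(\theta))
 \qquad(\theta\in U),
\]
and extend it by zero to $\R^m$. This function is linear in $\chi$. For
fixed $\chi$, the chain rule bounds its Hessian uniformly in $q$ and
gives
\begin{equation}\label{eq:ripple}
 q\,\partial_j\varphi_{q,\chi}(\cos\theta)
 =\frac{\chi(\theta)}{\sin\theta_j}\,\psi'(qs(\theta))+O(1/q)
 \qquad(\theta\in U).
\end{equation}
Put $\alpha_q=1/(qm)$. On the coset $\alpha_q\one+H_q$ we have
$qs(\theta)=1$ modulo $2\pi$.

\begin{lemma}[Moments of the ripple]\label{lem:moments}
For every such $\chi$, every smooth $p:\TT^m\to\CC$, and every $j$,
\[
 \lim_{q\to\infty}\;q\avg_{\theta\in\alpha_q\one+H_q}
   \partial_j\varphi_{q,\chi}(\cos\theta)\,p(\theta)
 =\int_U\frac{\chi(\theta)p(\theta)}{\sin\theta_j}\,d\theta .
\]
\end{lemma}
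\begin{proof}
The function being averaged is supported in the disjoint reflected
copies $\varepsilon U$, where $\varepsilon\in\{\pm1\}^m$ acts
coordinatewise. By \eqref{eq:ripple}, $q$ times this function is
\[
 \sum_\varepsilon A_\varepsilon(\theta)\,
    \psi'(q\ip\varepsilon\theta)+O(1/q),\qquad
 A_\varepsilon(\theta)
 =\frac{\chi(\varepsilon\theta)p(\theta)}{|\sin\theta_j|}.
\]
Each $A_\varepsilon$, extended by zero, is smooth on $\TT^m$. Its
Fourier tail $\sum_{\norm\ell_\infty\ge q}|\widehat A_\varepsilon(\ell)|$
therefore tends to zero.

For $\varepsilon=-\one$, the factor $\psi'$ vanishes on the coset. For
$\varepsilon=\one$ it equals one, and the average differs from
$\int A_{\one}\,d\theta$ by at most the Fourier tail. For any other
$\varepsilon$, expand both factors in Fourier series. Since $\psi'$ has
mean zero, the resulting frequencies are $\ell+lq\varepsilon$ with
$l\ne0$. Such a term survives averaging only if
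$\ell+lq\varepsilon\in q\Z\one$, which forces $\ell$ to be a nonzero
element of $q\Z^m$. The average is thus at most
$\sum_l|\widehat{\psi'}(l)|$ times the Fourier tail.
\end{proof}

\subsection{Choice of the parameters}
\begin{proof}[Proof of Proposition~\ref{prop:parameters}]
The functions
\[
 1,\qquad \frac1{\sin\theta_j},\qquad
 \frac{\cos\theta_r}{\sin\theta_j},\qquad
 \frac{\sin\theta_r}{\sin\theta_j}\qquad(r\ne j)
\]
are linearly independent on $U$. To see this, multiply a vanishing
combination by $\sin\theta_j$ and let $\theta_j\downarrow0$. What
remains is a vanishing combination of $1,\cos\theta_r,\sin\theta_r$ with
$r\ne j$, so all coefficients with denominator $\sin\theta_j$ are zero.
This holds for every $j$, and then the constant is zero as well.
It follows that the real-linear map
\[
 \mathcal M\chi=\Bigl(\int\chi,\
   \Bigl(\int\frac{\chi}{\sin\theta_j}\Bigr)_j,\
   \Bigl(\int\frac{\chi e^{-i\theta_r}}{\sin\theta_j}\Bigr)_{r\ne j}
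   \Bigr)\in\R\times\R^m\times\CC^{m(m-1)}
\]
is onto. Fix a finite-dimensional space
$\mathcal X\subset C_c^\infty(U)$ on which it is bijective.

\emph{Frequencies.}
Let $\omega\in H_q$ have order $P$, take $\alpha=\alpha_q$ in
\eqref{eq:points}, and define
\[
 Q_0(\chi)=\frac1P\sum_{k=0}^{P-1}\nabla\varphi_{q,\chi}(\bar x_k),
 \qquad
 Q_r(\chi)=\frac1P\sum_{k=0}^{P-1}\nabla\varphi_{q,\chi}(\bar x_k)\,
            e^{-i(\alpha+k\omega_r)} .
\]
For each $q$, choose $\omega$ so far along the sequence of
Lemma~\ref{lem:rational} that two conditions hold. First, for $\chi$ in
a fixed basis of $\mathcal X$, these sums are within $q^{-2}$ of the
corresponding averages over $\alpha_q\one+H_q$. Second, for all $f,y,a$
in dimension $n$,
\begin{equation}\label{eq:discrete-work}
 \Bigl|\frac1P\sum_{k=0}^{P-1}W(k\omega)\Bigr|
 \le(\epsilon_q+q^{-2})\norm a^2 .
\end{equation}
For the second condition, note that $J$ averages to zero over
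$\langle\omega\rangle$ by (a), so the normalization
\eqref{eq:normalized} is again available. The normalized functions $W$
are uniformly bounded and uniformly Lipschitz, and weak convergence is
uniform on such a family by the Arzel\`a--Ascoli theorem.

\emph{Amplitude.}
By Lemma~\ref{lem:moments}, the maps
\[
 \mathcal M_q\chi=q\bigl(-\im Q_1(\chi)_1,\ Q_0(\chi),\
                         (Q_r(\chi)_j)_{r\ne j}\bigr)
\]
converge to $\mathcal M$ on $\mathcal X$. The same lemma gives
$-q\im Q_r(\chi)_r\to\int\chi$ for every $r\ge1$. For large $q$ we can
therefore solve $\mathcal M_q\chi_q=(1,0,0)$, and the solutions
$\chi_q$ converge in $\mathcal X$. Consequently $Q_0(\chi_q)=0$, each
$Q_r(\chi_q)$ is a multiple of $e_r$, and
$-\im Q_r(\chi_q)_r\ge1/(2q)$ for large $q$. The Hessian of
$\phi=\varphi_{q,\chi_q}$ is bounded by a constant $K_0$ independent of
$q$.

\emph{Flattening.}
The points $\bar x_0,\dots,\bar x_{P-1}$ are distinct. Indeed, if
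$\bar x_k=\bar x_l$ and $k\omega\ne l\omega$ in $\TT^m$, then
$2\alpha+(k+l)\omega_r\in2\pi\Z$ for some $r$. This is impossible,
because $\alpha$ is a nonzero rational number and
$\omega_r\in2\pi\mathbb Q$. For the same reason no $\bar x_k$ is zero.

Choose disjoint closed balls of radius $\varrho$ about these points,
none containing the origin. Fix a smooth cutoff $\vartheta$ that is
supported in the unit ball and equals one near zero. Set
\[
 \widetilde\phi(x)=\phi(x)-\sum_{k=0}^{P-1}
  \vartheta\Bigl(\frac{x-\bar x_k}\varrho\Bigr)
  \bigl[\phi(x)-\phi(\bar x_k)
        -\ip{\nabla\phi(\bar x_k)}{x-\bar x_k}\bigr].
\]
On the $k$th ball, the bracket and its first two derivatives are bounded
by $K_0\varrho^2$, $K_0\varrho$, and $K_0$. Hence
$\norm{\nabla^2\widetilde\phi}\le K_1$, where $K_1$ depends only on
$K_0$ and $\vartheta$. Near $\bar x_k$, the gradient of
$\widetilde\phi$ is the constant $\nabla\phi(\bar x_k)$. Near the
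origin, $\widetilde\phi$ vanishes.

Finally put $\varphi=(\eta/K_1)\widetilde\phi$ and
$\beta=\eta/(2K_1q)$. Properties (a), (c), and (d) hold by construction.
Since $K_1$ is independent of $q$, Lemma~\ref{lem:work} gives
$\epsilon_q+q^{-2}\le\beta/2$ for large $q$. For such a $q$,
\eqref{eq:discrete-work} proves (b).
\end{proof}

We now fix these parameters and set
\begin{equation}\label{eq:sigma}
 \sigma_r=i(\nu_r+\lambda/2),\qquad\text{so that}\qquad
 \re\sigma_r\ge\beta .
\end{equation}
Only $\tau$ remains free. Each of the next two sections requires it to
lie below a positive threshold that does not depend on $\mu$.

\section{An accelerated upper bound in dimension $n$}\label{sec:upper}
Let $f\in\FF_\mu(\R^n)$, translated so that $x_\ast=0$ and $f_\ast=0$.
For $t\ge P$ define
\[
 F_t=\frac1P\sum_{k=t-P}^{t-1}f(x_k),\qquad
 E_t=\frac\mu4\norm{u_t}^2,\qquad
 \mathcal L_t=(1+\gamma)F_t+E_t+\frac{\norm{z_t}^2}\tau .
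\]
We show that $\mathcal L_t$ contracts over each block of $P$ steps. In
this section the constants in $O(\cdot)$ depend only on
$m,P,\sigma,\beta$, and $\tau$ is small in terms of those quantities.
Note that $\gamma\le\tau^2$.

\subsection{The elementary block estimates}
Put $v_k=\gamma(u_k-y_k)$. Since $2\gamma^2/\mu=\tau^4$, the method gives
\begin{equation}\label{eq:velocity}
 y_{k+1}=y_k+v_k-\tau g_k,\qquad
 v_{k+1}=(1-2\gamma)v_k-(\tau^4-\gamma\tau)g_k .
\end{equation}
Fix $t\ge P$, let $\mathcal I=\{t,\dots,t+P-1\}$, and write
\[
 Z=\norm{z_t},\quad Y=\sqrt{\mu/2}\,\norm{v_t},\quad
 S=Z+Y+\max_{t-P\le k<t+P}\norm{g_k},\quad
 \bar g=\frac1P\sum_{k\in\mathcal I}g_k .
\]
We have $\gamma\norm{v_t}=\tau^2Y$. Solving the recurrences for $v$ and
$z$ forward and backward from time $t$ therefore gives
\begin{equation}\label{eq:slow}
 v_k=v_t+O(\tau^2S),\qquad
 z_{r,k}=e^{i(k-t)\omega_r}z_{r,t}+O(\tau^2S)
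 \qquad(|k-t|\le P).
\end{equation}
Because $e^{iP\omega_r}=1$, the oscillations cancel at lag $P$. For
$k\in\mathcal I$,
\begin{equation}\label{eq:lag}
 x_k-x_{k-P}=Pv_k-\tau\sum_{j=k-P}^{k-1}g_j+O(\tau^2S).
\end{equation}

The velocity $v_t$ can be much larger than $S$ when $\mu$ is small, so
the center $y_k$ need not be nearly constant on the block. We control
the effect of its motion by convexity. Define
\[
 B_k=f(x_{k-P})-f(x_k)-\ip{g_k}{x_{k-P}-x_k},\qquad
 D=\Bigl(\sum_{k\in\mathcal I}B_k\Bigr)^{1/2}.
\]
The function $x\mapsto f(x)-f(x_k)-\ip{g_k}{x-x_k}$ is convex and
vanishes at $x_k$, so it is at most $B_k$ on the segment
$[x_k,x_{k-P}]$. By \eqref{eq:two-point},
\begin{equation}\label{eq:segment}
 \norm{\nabla f(x)-g_k}\le\sqrt2\,D
 \qquad(x\in[x_k,x_{k-P}],\ k\in\mathcal I).
\end{equation}

Use the center $y=y_t$ and the amplitudes $a=z_t$ in \eqref{eq:work},
and put $\tilde x_k=X((k-t)\omega)$. Equations
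\eqref{eq:velocity}--\eqref{eq:lag} give
$x_k=\tilde x_k+(k-t)v_t+O(\tau S)$ and $x_k-x_{k-P}=Pv_t+O(\tau S)$.
Hence
\[
 x_k-\frac{k-t}P(x_k-x_{k-P})=\tilde x_k+O(\tau S).
\]
The point on the left lies on the segment in \eqref{eq:segment}.
Consequently, for $k\in\mathcal I$,
\begin{equation}\label{eq:frozen}
 g_k=\nabla f(\tilde x_k)+O(D+\tau S),\qquad g_{k-P}=g_k+O(D).
\end{equation}
The points $\tilde x_k$ are within $O(Z)$ of one another. Thus every
gradient in the definition of $S$ equals $\bar g+O(Z+D+\tau S)$.
Absorbing the term $\tau S$ gives
\begin{equation}\label{eq:S}
 S=O(\norm{\bar g}+Z+Y+D).
\end{equation}

\subsection{The three increments}
\emph{Function values.}
By definition, $f(x_k)-f(x_{k-P})=\ip{g_k}{x_k-x_{k-P}}-B_k$. By
\eqref{eq:frozen}, the sum of gradients in \eqref{eq:lag} is
$P\bar g+O(D)$. Averaging over $k\in\mathcal I$ yields
\begin{equation}\label{eq:inc-F}
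 F_{t+P}-F_t=\sum_{k\in\mathcal I}\ip{g_k}{v_k}-\tau P\norm{\bar g}^2
   -\frac{D^2}P+O(\tau DS+\tau^2S^2).
\end{equation}

\emph{The variable $u$.}
Fix $k\in\mathcal I$ and omit this index on the right-hand sides. From
$u_{k+1}=u-v-(2\gamma/\mu)g$ we get
\begin{align*}
 E_{k+1}-E_k
 &=-\frac\mu2\ip uv-\gamma\ip gu
    +\frac\mu4\Bigl\lVert v+\frac{2\gamma}\mu g\Bigr\rVert^2\\
 &\le-\gamma E_k-\frac\mu{4\gamma}\norm v^2-\ip gv
    +\gamma\Bigl(\frac\mu4\norm y^2-\ip gy\Bigr)
    +\frac\mu2\norm v^2+\tau^4\norm g^2 .
\end{align*}
Here we used $2\ip u{u-y}=\norm u^2+\norm{u-y}^2-\norm y^2$ and
$\gamma u=v+\gamma y$. Since $y=x+O(S)$, strong convexity gives
\[
 \frac\mu4\norm y^2-\ip gy
 \le\frac\mu2\norm x^2-\ip gx+O(S^2)\le-f(x)+O(S^2).
\]
For $\gamma\le1/4$, the two terms in $\norm v^2$ add up to at most
$-\mu\norm v^2/2$. Summing over $\mathcal I$ and discarding nonpositive
terms, we obtain
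\begin{equation}\label{eq:inc-E}
 E_{t+P}-E_t\le-\gamma E_t-\gamma F_{t+P}
   -\sum_{k\in\mathcal I}\ip{g_k}{v_k}-Y^2+O(\tau^2S^2).
\end{equation}

\emph{The oscillators.}
By \eqref{eq:method} and \eqref{eq:sigma},
\[
 \norm{z_{k+1}}^2-\norm{z_k}^2
 \le-2\tau^2\beta\norm{z_k}^2
    +2\tau^2\sum_r\ip{g_k}{\im z_{r,k}}+O(\tau^4S^2).
\]
By \eqref{eq:slow} and \eqref{eq:frozen}, the sum over $r$ equals
$W((k-t)\omega)+O(DS+\tau S^2)$, and
$\norm{z_k}^2=Z^2+O(\tau^2S^2)$. Sum over $\mathcal I$ and apply
Proposition~\ref{prop:parameters}(b), which is available because $f$ has
$n$ variables. This gives
\begin{equation}\label{eq:inc-Z}
 \frac{\norm{z_{t+P}}^2-Z^2}\tau
 \le-\tau P\beta Z^2+O(\tau DS+\tau^2S^2).
\end{equation}

\subsection{Contraction}
Add \eqref{eq:inc-F}, \eqref{eq:inc-E}, and \eqref{eq:inc-Z}. The terms
$\ip{g_k}{v_k}$ cancel, and the combined error is at most
$D^2/(2P)+O(\tau^2S^2)$. Therefore
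\begin{align*}
 \mathcal L_{t+P}\le{}&F_t+(1-\gamma)E_t
    +\Bigl(1-\frac{\tau^2P\beta}2\Bigr)\frac{Z^2}\tau\\
 &-\Bigl[\tau P\norm{\bar g}^2+\frac{\tau P\beta}2Z^2
         +Y^2+\frac{D^2}{2P}\Bigr]+O(\tau^2S^2).
\end{align*}
By \eqref{eq:S}, the bracket is at least a positive constant times
$\tau S^2$. The second line is thus nonpositive for small $\tau$, and
\begin{equation}\label{eq:contraction}
 \mathcal L_{t+P}\le(1-c_1\sqrt\mu)\,\mathcal L_t,\qquad
 c_1=\tau^2\min\Bigl\{\frac1{2\sqrt2},\frac{P\beta}2\Bigr\}.
\end{equation}

It remains to compare $\mathcal L_t$ with $|\xi_t|$. The constants below
may depend on $\tau$, but not on $\mu$. Since $\gamma\le\sqrt\mu$ and
$\sqrt\mu\,(2\gamma/\mu)=\sqrt2\,\tau^2$, one step multiplies $|\xi|$ by
at most a constant. In particular $\mathcal L_P\le C_1|\xi_0|^2$.
Conversely,
\[
 \mu\norm{u_t}^2\le4\mathcal L_t,\qquad
 \norm{z_t}^2\le\tau\mathcal L_t,\qquad
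 \mu\norm{x_t}^2\le2f(x_t)\le2P\mathcal L_{t+P}\le2P\mathcal L_t,
\]
so $\mu|\xi_t|^2\le C_2\mathcal L_t$. Iterating \eqref{eq:contraction}
proves \eqref{eq:rate} at multiples of $P$, with $c=c_1/(2P)$. The
one-step bound extends it to all $k$. This proves
Theorem~\ref{thm:main}(i).

\section{Verification of the cycle}\label{sec:construction}
Let $f^\circ$ be given by \eqref{eq:bad}.
Proposition~\ref{prop:parameters}(c) gives the required Hessian bounds
and shows that the minimizer is the origin. It also gives
\begin{equation}\label{eq:affine}
 \nabla f^\circ(x)=\lambda x+w_k\qquad\text{for $x$ near $\bar x_k$}.
\end{equation}

\subsection{The forced linear system}
Run \eqref{eq:method} in $\R^m$ with $g_k=\lambda x_k+w_k$, where $w_k$
has period $P$. The homogeneous part of this system acts on each
coordinate by the same matrix. Part (i), applied to
$\lambda\norm x^2/2\in\FF_\mu(\R^n)$, shows that this matrix has spectral
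radius less than one. The forced system therefore has a unique solution
of period $P$. We claim that its query points satisfy
\begin{equation}\label{eq:limit}
 x_k\to\bar x_k\quad\text{as }\tau\to0,
 \text{ uniformly in }\mu\in(0,\lambda].
\end{equation}

For $\zeta^P=1$, write $\hat x(\zeta)=P^{-1}\sum_{k=0}^{P-1}x_k\zeta^{-k}$.
By (d) we have $\hat w(1)=0$, and hence $\hat x(1)=0$. For $\zeta\ne1$,
\eqref{eq:method} and \eqref{eq:velocity} give
$\hat x(\zeta)=T(\zeta)\hat g(\zeta)$, where
\begin{align*}
 T(\zeta)={}&-\frac1{\zeta-1}
   \Bigl(\tau+\frac{\tau^4-\gamma\tau}{\zeta-1+2\gamma}\Bigr)\\
 &+\frac{i\tau^2}2\sum_r\Bigl[
   \frac{e^{i\omega_r}}{\zeta-e^{i\omega_r}(1-\tau^2\sigma_r)}
  -\frac{e^{-i\omega_r}}{\zeta-e^{-i\omega_r}(1-\tau^2\bar\sigma_r)}
   \Bigr].
\end{align*}
The first line tends to zero uniformly in $\mu$, because
$\gamma\le\tau^2$. By (a), at most one fraction in the second line has a
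denominator tending to zero. Thus $T(\zeta)\to0$ unless $\zeta$ is one
of the $e^{\pm i\omega_r}$, and
\[
 T(e^{i\omega_r})\to\frac i{2\sigma_r}=\frac1{\lambda+2\nu_r}.
\]
Now $(1-\lambda T)\hat x=T\hat w$, and (d) gives
$\hat w(e^{i\omega_r})=e^{i\alpha}\nu_re_r$ with $\nu_r\ne0$. Therefore
\[
 \hat x(e^{i\omega_r})\to\frac{\hat w(e^{i\omega_r})}{2\nu_r}
 =\frac{e^{i\alpha}}2e_r .
\]
The coefficients at $e^{-i\omega_r}$ are the complex conjugates, and all
remaining coefficients tend to zero. These limits are the Fourier
coefficients of \eqref{eq:points}, which proves \eqref{eq:limit}.

\subsection{Exactness and attraction}
By \eqref{eq:limit}, for small $\tau$ each $x_k$ is nonzero and lies in
the open set where \eqref{eq:affine} holds. The periodic solution is
then an exact orbit of the method on $f^\circ$. Its gradients are
nonzero because it avoids the minimizer.

A nearby trajectory obeys the same forced linear system for as long as
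its query points remain in these open sets. Its difference from the
periodic solution is then governed by a matrix of spectral radius less
than one. If the initial difference is small enough, the query points
never leave these sets and the difference tends to zero. This proves
part (ii) and completes the proof of Theorem~\ref{thm:main}.

\section{The gap between fixed-dimensional and dimension-free analysis}
\label{sec:dimension}
Theorem~\ref{thm:main} allows an arbitrary initial state. We first pass
to methods started from a single point, as in performance estimation. A
fixed-step method has the form
$x_k=x_0-\sum_{j<k}h_{kj}\nabla f(x_j)$ with prescribed real
coefficients. For the ratio studied in~\cite{VG,Zhao}, its worst case in
dimension $n$ is
\[
 \mathcal C_n(N)=\sup\Bigl\{
   \frac{\norm{\nabla f(x_N)}^2}{f(x_0)-f_\ast}:
   f\in\FF_\mu(\R^n),\ x_0\ne x_\ast\Bigr\}.
\]

\begin{corollary}[Exponential gap between consecutive dimensions]
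\label{cor:PEP}
For every $n\ge1$ and $0<\mu<1$ there is a fixed-step method, with
coefficients independent of $N$, for which $\mathcal C_n(N)$ tends to
zero geometrically and $\inf_N\mathcal C_{n+1}(N)>0$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with
$[\lambda-\eta,\lambda+\eta]\subset(\mu,1)$. The method first queries
$x_j=x_0-\frac j{2m}\nabla f(x_0)$ for $0\le j\le m$. It then runs
\eqref{eq:method}, from a state in which $y-x_0$, $u-x_0$, $\re z_r$,
and $\im z_r$ are fixed linear combinations of these $m+1$ gradients.
This is a fixed-step method. Whatever the combinations are, the starting
state satisfies $|\xi|\le C_3\norm{x_0-x_\ast}$. Part (i) and strong
convexity give the claim in dimension $n$.

To choose the combinations, run the first phase on $f^\circ$ with
$\norm{x_0}$ large. The points $x_j=(1-\frac{\lambda j}{2m})x_0$ are then
distinct and far from the support of $\varphi$, the cycle, and the
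origin. For $1\le j\le m$, add a smooth bump supported near $x_j$ whose
gradient at $x_j$ is a small positive multiple of $e_j$. The function
remains in $\FF_\mu(\R^m)$, and the $m+1$ gradients now span $\R^m$. We
can therefore fix combinations that place the starting state on the
cycle. On this instance the gradient takes finitely many values, all
nonzero.
\end{proof}

\begin{remark}[Inexact gradients]\label{rem:robust}
Fix $\mu$ and work in dimension $n$. By \eqref{eq:rate}, some fixed
number $N_0$ of exact steps at least halves $|\xi|$. The one-step map is
Lipschitz, uniformly over $\FF_\mu(\R^n)$. If step $j$ is perturbed
additively by $\Delta_j$, it follows that
\[
 |\xi_{k+N_0}|\le\tfrac12|\xi_k|
   +C_4\sum_{j=k}^{k+N_0-1}\norm{\Delta_j}.
\]
Hence the $\ell^2$ gain from perturbations to states is finite. If the
gradients have relative error at most $\delta<1$, then
$\norm{\Delta_j}\le C_5\delta|\xi_k|$ on this range of $j$, and linear
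convergence persists for small $\delta>0$. So the method tolerates
adversarial relative errors in dimension $n$, although it cycles with
exact gradients in dimension $n+1$.
\end{remark}

\begin{corollary}[Unbounded conservatism of the Zames--Falb criterion]
\label{cor:ZF}
For every $n\ge1$ and $K\ge1$ there is a transfer function $G$ as in
Section~\ref{sec:conjecture}, of order at most $2n+4$, with the
following properties. The loop \eqref{eq:lure} is globally exponentially
stable and has finite $\ell^2$ gain, uniformly over all convex
$K$-smooth $\Phi$ on $\R^n$ with $\nabla\Phi(0)=0$. No Zames--Falb
multiplier exists for slope $1$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\mu=\eta=1/(2K+1)$ and
$\lambda=2\eta$. Substitute $g_k=\mu x_k+2\eta w_k$ in
\eqref{eq:method}, where $w$ now denotes an input, and let $-G$ be the
transfer function from $w$ to $x$. The loop \eqref{eq:lure} is the
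method applied to $f=\mu\norm x^2/2+2\eta\Phi$. This function belongs to
$\FF_\mu(\R^n)$, because $\mu+2\eta K=1$. Part (i) and
Remark~\ref{rem:robust} give the stability claims, and the case $\Phi=0$
places the poles of $G$ in the open unit disc.

In dimension $n+1$, the function
$\Phi=(f^\circ-\mu\norm x^2/2)/(2\eta)$ is convex and $1$-smooth, with
$\nabla\Phi(0)=0$. Part (ii) gives a solution of \eqref{eq:lure} of
period $P$ with $x\ne0$, and hence with $w\ne0$. Put $p_k=x_k-w_k$.
Summing \eqref{eq:two-point} for the pairs $(x_{k+j},x_k)$ over one
period gives
\[
 \sum_k\ip{w_k}{p_k-p_{k+j}}\ge0\qquad(j\in\Z).
\]
Adding \eqref{eq:two-point} for $(x_k,0)$ and for $(0,x_k)$ gives
$\ip{w_k}{p_k}\ge0$. If $h_j\ge0$ and $\sum_jh_j\le1$, these inequalities
and Parseval's identity yield
\[
 0\le\sum_k\Bigl\langle w_k,\,p_k-\sum_jh_jp_{k+j}\Bigr\rangle
  =-P\sum_{\zeta^P=1}\re\bigl[M(\zeta)(1+G(\zeta))\bigr]
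      \norm{\hat w(\zeta)}^2 .
\]
Since $w\ne0$, condition \eqref{eq:ZF} cannot hold with slope $1$.
\end{proof}

\section{Conclusion}
Every additional variable can turn an accelerated stationary method into
one that fails to converge, and a nearly quadratic objective is enough
to cause the failure. The univariate and bivariate extremizers known for
particular algorithms therefore reflect properties of those algorithms.
Over all stationary methods, a search for counterexamples in a fixed
dimension is incomplete, and a dimension-free certificate can be
arbitrarily pessimistic in that dimension.

The methods here are designed for the separation, and the result does
not settle the corresponding questions for the heavy-ball method. The
constants come from compactness arguments, depend on $n,\lambda,\eta$,
and have not been estimated. The construction also stores more vectors
as $n$ grows. We leave open whether convergence can always be decided in
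a dimension bounded in terms of the number of stored vectors.

\section{Disclosure}
This manuscript, including its proofs, was produced by Claude, an AI
system, starting from~\cite{Zhao}. No numerical or symbolic software was
used, and the arguments have not been independently reviewed.

\begin{thebibliography}{99}
\small
\bibitem{CTH} J. Carrasco, M. C. Turner, and W. P. Heath.
Zames--Falb multipliers for absolute stability: from O'Shea's
contribution to convex searches.
\emph{European Journal of Control}, 28:1--19, 2016.

\bibitem{DT} Y. Drori and M. Teboulle.
Performance of first-order methods for smooth convex minimization: a
novel approach. \emph{Mathematical Programming}, 145:451--482, 2014.

\bibitem{Du} Y. Du.
When a relaxed PEP is exact: the sharp queried-gradient rate of
Nesterov's fast gradient method. arXiv:2608.26719, 2026.

\bibitem{GTD} B. Goujaud, A. Taylor, and A. Dieuleveut.
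Provable non-accelerations of the heavy-ball method.
arXiv:2307.11291, 2023.

\bibitem{GTDopen} B. Goujaud, A. Taylor, and A. Dieuleveut.
Open problem: two riddles in heavy-ball dynamics. Preprint, 2025.

\bibitem{KS} A. Kharitenko and C. W. Scherer.
On the exactness of a stability test for discrete-time Lur'e systems
with slope-restricted nonlinearities.
\emph{IEEE Transactions on Automatic Control}, 2024.

\bibitem{LRP} L. Lessard, B. Recht, and A. Packard.
Analysis and design of optimization algorithms via integral quadratic
constraints. \emph{SIAM Journal on Optimization}, 26:57--95, 2016.

\bibitem{Lorraine} J. Lorraine, D. Acuna, P. Vicol, and D. Duvenaud.
Complex momentum for optimization in games. In \emph{AISTATS}, 2022.

\bibitem{Lucas} J. Lucas, S. Sun, R. Zemel, and R. Grosse.
Aggregated momentum: stability through passive damping.
In \emph{ICLR}, 2019.

\bibitem{MR} J. M. Manley and H. E. Rowe.
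Some general properties of nonlinear elements, Part I: general energy
relations. \emph{Proceedings of the IRE}, 44:904--913, 1956.

\bibitem{Nesterov} Y. Nesterov.
\emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{SSCK} L. Su, P. Seiler, J. Carrasco, and S. Z. Khong.
On the necessity and sufficiency of discrete-time O'Shea--Zames--Falb
multipliers. \emph{Automatica}, 2023.

\bibitem{THG} A. B. Taylor, J. M. Hendrickx, and F. Glineur.
Smooth strongly convex interpolation and exact worst-case performance of
first-order methods. \emph{Mathematical Programming}, 161:307--345, 2017.

\bibitem{VG} P. Vernimmen and F. Glineur.
Worst-case convergence analysis of relatively inexact gradient descent
on smooth convex functions. \emph{Neurocomputing}, 660:131883, 2026.

\bibitem{ZF} G. Zames and P. L. Falb.
Stability conditions for systems with monotone and slope-restricted
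nonlinearities. \emph{SIAM Journal on Control}, 6:89--108, 1968.

\bibitem{ZCH} J. Zhang, J. Carrasco, and W. P. Heath.
Duality bounds for discrete-time Zames--Falb multipliers.
\emph{IEEE Transactions on Automatic Control}, 2022.

\bibitem{Zhao} J. Zhao.
A two-dimensional extremizer for relatively inexact gradient descent.
arXiv:2610.00156, 2026.
\end{thebibliography}

\end{document}
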